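# Bayes-Optimal Policies under Task Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much regret a Bayes-optimal policy suffers when its test tasks are up to $\kappa$ times likelier than they were in training. This is the situation of an ideal meta-learned agent, and the known general bound is $\kappa$ times the minimax regret. We determine the correct dependence. If a class of bandits or episodic decision processes can be learned at a rate $f(m)\ge\sqrt m$, then the $n$-round regret under shift is $O(\kappa f(n/\kappa)+f(n)\log\kappa)$, and both terms are necessary. At square-root rates, the price of shift is therefore $\sqrt\kappa$. The proof treats the test distribution as one component of a mixture prior, and adapts an excess statistic from the analysis of Thompson sampling with such priors. We also derive a trade-off between Bayes and worst-case regret that is optimal at square-root rates. In communicating Markov decision processes, the only cost that stays linear in $\kappa$ is that of returning to the initial state.

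## 1 INTRODUCTION

A common way to obtain an exploration strategy is to train a policy with memory on tasks drawn from a distribution $P$. This is done in *meta-reinforcement learning* (Duan et al., 2016; Zintgraf et al., 2020) and in *domain randomization* (Chen et al., 2022). When training succeeds, it returns the *Bayes-optimal policy* for the prior $P$. However, the policy is deployed on tasks from another distribution $Q$, and optimality on average says little about tasks that $P$ makes rare.

If $Q\le\kappa P$, the regret on $Q$ is at most $\kappa$ times the minimax regret. This bound goes back to Hutter (2002), and it underlies the sim-to-real upper bounds of Chen et al. (2022). To our knowledge it is the best general guarantee, and it has been open whether the linear dependence is necessary. When the minimax regret is $\sqrt n$, the bound is already vacuous at $\kappa=\sqrt n$.

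The condition $Q\le\kappa P$ says exactly that $P$ is a *mixture prior* in which $Q$ has weight $1/\kappa$. Hong et al. (2022) analyzed Thompson sampling with mixture priors. They update every component on all data, and track the *excess* of its posterior predictions over the realized rewards in the rounds where it is followed. The true component has a small excess, and a wrong one is cheap to follow while its excess stays small. We turn this idea into a bound on the cost of adding one component to an arbitrary prior.

There are two obstacles. The Bayes-optimal policy has no usable description, so it can only be studied by comparison with other policies. Moreover, any loss in that comparison is multiplied by $\kappa$. The comparison policy must therefore match the optimal Bayes regret up to a small additive term, which constant-factor guarantees do not provide.

Our results are as follows. First, we construct such a policy and use it to show that a shift by $\kappa$ costs about as much as restarting learning $\kappa$ times (Theorem 1). Second, at square-root rates, we show that giving up an $\eta$ fraction of the minimax rate in Bayes regret buys a worst-case regret within $O(1/\eta)$ of that rate (Theorem 2). Third, we extend the analysis to reinforcement learning (RL) without episodes (Theorem 3). Finally, we prove matching lower bounds (Theorem 4).

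The upper bounds need no parametric structure, conjugacy, or separation, and the class of tasks may be infinite. For $K$-armed Bernoulli bandits, for instance, the worst-case regret under shift is $\Theta(\min\{n,\sqrt{\kappa Kn}\})$. The previous bound was $O(\kappa\sqrt{Kn})$.

## 2 SETTING

In round $t\in[n]$, an agent takes an action $A_t\in\mathcal A$, sees an observation $O_t\in\mathcal O$, and earns $Y_t=r(A_t,O_t)\in[0,1]$, where $r$ is known. A *task* $\theta$ specifies the distribution of the observation for each action, and $\Theta$ is a Borel set of tasks. We take $\mathcal A$ and $\mathcal O$ finite, but their sizes do not enter our bounds. The setting includes episodic RL, where an action is a policy for one episode and an observation is a trajectory. We write $\tilde O$ to hide logarithmic factors.

Let $\mu_\theta(a)$ be the mean reward of action $a$, and let $v_\theta=\max_a\mu_\theta(a)$. A *policy* $\pi$ is a distribution over the finitely many deterministic maps from histories to actions. Its $m$-round regret is
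$$\mathcal R_m(\pi;\theta)=mv_\theta-\mathbb E_\theta\sum_{t=1}^mY_t .$$
For a distribution $U$ over tasks, $\mathcal R_m(\pi;U)$ is the average over $\theta\sim U$. We drop the index when $m=n$. The optimal Bayes regret and the minimax regret are
$$\Phi_m(U)=\min_\pi\mathcal R_m(\pi;U),\qquad M_m(\Theta)=\min_\pi\sup_{\theta\in\Theta}\mathcal R_m(\pi;\theta).$$

A policy is *$\varepsilon$-optimal* for $P$ if $\mathcal R(\pi;P)\le\Phi_n(P)+\varepsilon$, and *Bayes-optimal* if this holds with $\varepsilon=0$. We call $Q$ a *$\kappa$-shift* of $P$ if $Q(E)\le\kappa P(E)$ for all Borel sets $E$. Since regret is nonnegative, an $\varepsilon$-optimal policy then satisfies
$$\mathcal R(\pi;Q)\le\kappa\,(M_n(\Theta)+\varepsilon).\tag{1}$$
This is the known linear bound.

A *rate* is a function $f$ on $(0,\infty)$ such that $f(m)/m$ is nonincreasing, while $f(m)/\sqrt m$ is nondecreasing and at least $1$. Examples are $\sqrt{\Gamma m}$ with $\Gamma\ge1$, and $\max\{\sqrt m,cm^\alpha\}$ with $\alpha\in[1/2,1]$. A set $\Theta$ *has rate* $f$ if $M_m(\Theta)\le f(m)$ for all $m\in[n]$.

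In Sections 3 and 4, the set $\Theta$ has rate $f$, and $Q$ is concentrated on a Borel set $\Theta_0\subseteq\Theta$ with rate $f_0$. One can always take $\Theta_0=\Theta$ and $f_0=f$.

## 3 ALGORITHM

The algorithm in this section serves as the comparison policy. We write the training distribution as a mixture of two components,
$$P=\Big(1-\frac1{2\kappa}\Big)P'+\frac1{2\kappa}\,Q .$$
Only half of the available weight of $Q$ is split off, so $Q\le2\kappa P'$.

Let $\pi$ be $\varepsilon$-optimal for $P$, and let $\pi'$ be any policy. Expanding $\mathcal R(\pi;P)\le\mathcal R(\pi';P)+\varepsilon$ and using $\mathcal R(\pi;P')\ge\Phi_n(P')$ gives
$$\mathcal R(\pi;Q)\le\mathcal R(\pi';Q)+(2\kappa-1)\big[\mathcal R(\pi';P')-\Phi_n(P')\big]+2\kappa\varepsilon.\tag{2}$$
So we need a policy that is almost exactly optimal for $P'$ and also learns on $Q$.

For $U\in\{P',Q\}$, let $U_t$ be the posterior of $U$ given all rounds before $t$. If that history has zero likelihood under $U$, we set $U_t=U$. Each component predicts the optimal reward by its posterior mean $\bar v_t(U)=\mathbb E_{\theta\sim U_t}[v_\theta]$.

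A *planner* $(U,m)$ is a subroutine that can be called at most $m$ times. When it is called in round $t$ with $j$ calls left, it plays the first action of a deterministic $j$-round Bayes-optimal policy for $U_t$. Thus it also learns from the rounds in which it is not called.

Assume $n\ge\kappa$. Let $\ell$ be the integer with $4^\ell\le n/\kappa<4^{\ell+1}$, and let $\Gamma_0=f_0(n/\kappa)^2\kappa/n\ge1$. For *levels* $k=0,\dots,\ell$, define
$$m_k=4^{\ell-k},\qquad\beta_k=\sqrt{\Gamma_0m_k},\qquad\delta_k=15\beta_k/m_k .$$

> **Algorithm 1: AuditMix**
>
> Set $k\leftarrow0$ and $G\leftarrow0$. Create a *main planner* $(P',n)$ and a *probing planner* $(Q,m_0)$. For $t=1,\dots,n$:
>
> 1. If $\bar v_t(Q)-\delta_k\le\bar v_t(P')$, call the main planner and go to the next round.
> 2. Otherwise *probe*: call the probing planner, and add $\bar v_t(Q)-\delta_k-Y_t$ to $G$.
> 3. If $G>45\beta_k$, set $k\leftarrow k+1$ and $G\leftarrow0$.
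> 4. If the level changed or the probing planner has no calls left, replace it by a new planner $(Q,m_k)$.

The statistic $G$ is the excess of Hong et al. (2022), with the slack $\delta_k$ in place of a confidence width. When it crosses its threshold, the slack doubles and the threshold halves. Since $\delta_\ell>1$, no probe occurs at level $\ell$, so the level never exceeds $\ell$.

## 4 REGRET ANALYSIS

Section 4.1 outlines the argument and Section 4.2 states the results. The proofs are in Appendix A.

### 4.1 General Analysis Outline

We bound the terms of (2) with AuditMix as $\pi'$.

**Step 1.** Bound the regret on $P'$. Additional observations cannot hurt the main planner, so its rounds cost at most $\Phi_n(P')$. A probe occurs only when $\bar v_t(P')<\bar v_t(Q)-\delta_k$. Its expected regret under $P'$ is then at most the expected increment of $G$. The thresholds decrease geometrically, so all probes together cost $O(f_0(n/\kappa))$.

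**Step 2.** Show that the slack stays small on $Q$. There the predictions $\bar v_t(Q)$ are correct on average, and the slack covers the regret of the probing planners. Each level is therefore left with probability at most $1/4$.

**Step 3.** Bound the regret on $Q$. When the main planner is called, its prediction is at least that of $Q$ minus the slack. It remains to bound how far its rewards fall short of its own predictions. This shortfall is observable and has exponential tails under $P'$, so moving to $Q$ costs only a factor $\log\kappa$.

### 4.2 Bandits and Episodic RL

**Theorem 1.** *Let $\Theta$ have rate $f$ and let $P$ be a distribution on $\Theta$. Let $Q$ be a $\kappa$-shift of $P$ that is concentrated on a set with rate $f_0$. Then every $\varepsilon$-optimal policy $\pi$ for $P$ satisfies*
$$\mathcal R(\pi;Q)\le229\,\kappa f_0(n/\kappa)+15f(n)\log(2e\kappa)+2\kappa\varepsilon .$$

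At square-root rates, the theorem also controls the spread of regret across training tasks, and shifts with unbounded density ratios.

**Corollary 1.** *Let $\Theta$ have rate $\sqrt{\Gamma m}$, let $\pi$ be Bayes-optimal for $P$, and let $x_0=255\sqrt{\Gamma n}$. Then:*

1. *$\mathcal R(\pi;Q)\le x_0\sqrt\kappa$ for every $\kappa$-shift $Q$.*
2. *$P\{\theta:\mathcal R(\pi;\theta)\ge x\}\le(x_0/x)^2$ for every $x>0$.*
3. *$\mathcal R(\pi;Q)\le x_0\sqrt{(1+\chi^2(Q\|P))(1+\log n)}$ for every $Q\ll P$.*

These guarantees say nothing about tasks outside the support of $P$. To cover them, it suffices to give an adversary a small weight in the training objective.

**Theorem 2.** *Let $\Theta$ have rate $f$, let $P$ be a distribution on $\Theta$, and let $w\in(0,1]$. Set*
$$b=782f(wn)+15wf(n)\log(16e/w).$$
*Then every minimizer $\pi$ of $\mathcal R(\pi;P)+w\sup_{\theta\in\Theta}\mathcal R(\pi;\theta)$ satisfies*
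$$\mathcal R(\pi;P)\le\Phi_n(P)+b,\qquad\sup_{\theta\in\Theta}\mathcal R(\pi;\theta)\le b/w .$$

### 4.3 Discussion

Theorem 1 has two main terms. The first is the regret of learning the test tasks from scratch $\kappa$ times, for $n/\kappa$ rounds each. It does not depend on the other training tasks. They enter only through the second term, which is logarithmic in $\kappa$.

Any minimax bound can be substituted into the theorem:

- Bernoulli bandits with $K$ arms have rate $O(\sqrt{Km})$ (Audibert and Bubeck, 2009). Their regret under shift is $O(\sqrt{\kappa Kn})$.
- Tabular RL with $S$ states, $A$ actions, and episodes of length $H$ has minimax regret $\tilde O(\sqrt{H^3SAm})$ for all $m$ (Zhang et al., 2024). After rescaling returns by $H$, we get $\tilde O(\sqrt{\kappa H^3SAn})$.
- Lipschitz bandits with arms in $[0,1]^d$, for fixed $d$, have rate $\tilde O(m^{(d+1)/(d+2)})$ (Kleinberg et al., 2008). Shift multiplies this bound by only $\tilde O(\kappa^{1/(d+2)})$.

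For $f(m)=\sqrt{\Gamma m}$ and $w=\eta^2$, Theorem 2 gives Bayes regret $\Phi_n(P)+O(\eta\sqrt{\Gamma n})$ and worst-case regret $O(\sqrt{\Gamma n}/\eta)$. The coefficient of $\Phi_n(P)$ is exactly one.

The results have two limitations. The training error is multiplied by $\kappa$, so the full improvement over (1) needs $\varepsilon=O(f_0(n/\kappa))$. Also, Theorem 1 is tight among classes with given rates, and a particular class may be less sensitive to shift.

## 5 RL WITHOUT EPISODES

We now consider a single trajectory of $n$ steps, as in Chen et al. (2022). There is a finite state space $\mathcal X$ with initial state $x_1$. A task specifies the law of $(O_t,X_{t+1})$ given $(X_t,A_t)$, and the reward is $Y_t=r(X_t,A_t,O_t)\in[0,1]$.

Every task is a Markov decision process (MDP) with diameter at most $D$, a positive integer. That is, an agent who knows the task can move between any two states in at most $D$ expected steps. Regret is measured against the best expected total reward in the task. We write $M_m$ for the minimax $m$-step regret of $\Theta$, maximized over initial states. Section 2 is the special case with one state.

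### 5.1 General Analysis Outline

Probing now moves the agent, and the main planner may need to be at $x_1$. We say that $\Theta$ has *reset time* $T$ if one policy reaches $x_1$ in at most $T$ expected steps, from every state and in every task.

To pay for only one reset, we gather all probes at the start. The comparison policy runs a minimax policy for $m$ steps, returns to $x_1$, and then plans for the posterior of $P'$. The average reward of the first $m$ steps takes the role of $\bar v_t(Q)$. The predictions of $P'$ cannot fall far below this average, and their shortfall is controlled as in Step 3.

### 5.2 Communicating MDPs

The next theorem is proved in Appendix B. Here $C$ is an absolute constant.

**Theorem 3.** *Let $\Theta$ be any class of MDPs with diameter at most $D$ and reset time $T$. Let $\pi$ be $\varepsilon$-optimal for $P$, and let $Q$ be a $\kappa$-shift of $P$. For every integer $m\in[D,n]$,*
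$$\mathcal R(\pi;Q)\le C\Big[\Big(\kappa+\frac nm\Big)(M_m+D)+n\sqrt{\frac{D\log2\kappa}m}+(M_n+\sqrt{Dn})\log2\kappa+\kappa(T+\varepsilon)\Big].\tag{3}$$
*If $M_m\le\sqrt{\Gamma m}$ for all $m\in[n]$, then*
$$\mathcal R(\pi;Q)\le C\Big[\sqrt{\kappa n(\Gamma+D\log2\kappa)}+\kappa\min\{T,\sqrt{\Gamma n}\}+\kappa\varepsilon\Big].\tag{4}$$

The reset time does not grow with $n$. To see this, assign reward one to $x_1$ and zero elsewhere, so that the optimal gain is at least $1/(D+1)$. With probability at least $1/2$, UCRL2 has $t$-step regret at most $34D|\mathcal X|\sqrt{|\mathcal A|t\log2t}$ (Jaksch et al., 2010, Theorem 2). Once this is below $t/(D+1)$, it has visited $x_1$. Restarting after each failure gives $T=\tilde O(D^4|\mathcal X|^2|\mathcal A|)$ for every class.

For infinite simulator classes, the main term of Chen et al. (2022, Theorem 4) has the form $\sqrt{\Gamma n}/\nu$, where $\nu$ is the prior mass of a neighborhood of the real system. Take $Q$ to be the prior conditioned on that neighborhood. Then (4) replaces this term by $\tilde O(\sqrt{(\Gamma+D)n/\nu}+T/\nu)$.

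Bound (3) also covers one-state classes that are learned faster than $\sqrt m$. Suppose that $M_m\le m^\alpha$ with $\alpha\in(0,1/2]$, and that $\varepsilon=0$. Use (1) when $\kappa\le n^{1/2-\alpha}$. Otherwise use (3) with $D=1$, $T=0$, and $m=\lceil(n/\kappa)^{2/(1+2\alpha)}\rceil$. This gives
$$\mathcal R(\pi;Q)=\tilde O\big(\min\{n,\ \kappa n^\alpha,\ n(\kappa/n)^{1/(1+2\alpha)}\}\big).\tag{5}$$

## 6 LOWER BOUNDS

We now check each term of the upper bounds. The constructions are in Appendix C.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all $n\ge256$ and $\kappa\ge8$. In each case below, there are a prior $P$ and a $\kappa$-shift $Q$ for which every Bayes-optimal policy has $\mathcal R(\pi;Q)\ge c\min\{n,L\}$.*

*(a) For any rates $f_0\le f$ and suitable $\Theta_0\subseteq\Theta$ with these rates and $Q(\Theta_0)=1$: $\;L=\kappa f_0(n/\kappa)+f(n)\log\kappa$.*

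*(b) For Bernoulli bandits with $K\ge2$ arms: $\;L=\sqrt{\kappa Kn}$.*

*(c) For any $\alpha\in(0,1/2]$ and a suitable class with $M_m\le m^\alpha$ for $m\in[n]$: $\;L=\min\{\kappa n^\alpha,n(\kappa/n)^{1/(1+2\alpha)}\}/\log n$.*

*(d) For any $\Gamma\in[1,n]$, any integer $T\ge1$, and a suitable class of two-state MDPs with $D=1$, reset time $T$, and $M_m\le\sqrt{\Gamma m}$ for $m\in[n]$: $\;L=\kappa\min\{T,\sqrt{\Gamma n}\}$.*

For $\varepsilon=0$, parts (a) and (b) match Theorem 1 up to constants, and part (c) matches (5) up to logarithms. Parts (a) and (d) together match (4) up to constants when $\Gamma\ge D\log2\kappa$. In particular, the linear bound (1) can be attained without episodes, when a reset costs as much as the whole regret bound $\sqrt{\Gamma n}$.

The first construction for (a) also shows that Theorem 2 is tight at square-root rates. For every integer $J\in[\Gamma,n]$, it gives a class with rate $\sqrt{\Gamma m}$ and a prior with the following property. Every policy within $\sqrt{\Gamma J}/4$ of the optimal Bayes regret has worst-case regret at least $n\sqrt{\Gamma/J}/4$.

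## 7 RELATED WORK

**Mixture priors.** The excess statistic was introduced for latent bandits by Hong et al. (2020). Hong et al. (2022) combined it with the posterior means of mixture components that are all updated on the same data. We take these ingredients from them. They bound the regret of Thompson sampling averaged over a correct prior. We bound the regret of the Bayes-optimal policy on each component of its prior.

**Misspecified priors.** Inequality (1) appears in Hutter (2002, Lemma 1), Russo and Van Roy (2014), and Chen et al. (2022, Lemma 1). These are the closest earlier results. Fickinger et al. (2025) study how to fit the training distribution to offline data. For Thompson sampling, Liu and Li (2016) prove regret of order $\sqrt{n/p}$ with two actions and two tasks, where $p$ is the prior mass of the true task. Simchowitz et al. (2021) bound its sensitivity in total variation. Lattimore (2016) gives a frequentist analysis of the finite-horizon Gittins index in Gaussian bandits.

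**Robustness and model selection.** The objective in Theorem 2 is the restricted Bayes criterion of Hodges and Lehmann (1952). Related objectives are used in robust meta-RL (Ajay et al., 2022; Greenberg et al., 2023). Lattimore (2015) characterizes the cost of favoring one arm in a $K$-armed bandit, and our Lemma 4 uses the same kind of instance. Regret balancing and related methods also test learners against the rewards that they promise, with tunable trade-offs (Abbasi-Yadkori et al., 2020; Cutkosky et al., 2020). Their guarantees are multiples of given regret bounds, whereas (2) needs an additive comparison with the exact Bayes optimum.

## 8 CONCLUSIONS

We determine how the worst-case regret of Bayes-optimal policies grows under task shift. In bandits and episodic RL with square-root minimax regret, it grows as the square root of the density ratio. Other rates lead to other exponents, and without episodes there is an additional linear term for one reset. The same analysis gives the cost of making a Bayes-optimal policy safe in the worst case.

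Two questions remain. We do not know whether the term $D\log2\kappa$ in (4) is needed. We also lack a characterization for individual classes, where detecting a better action may be much cheaper than finding it.

## References

- Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan. Regret balancing for bandit and RL model selection. arXiv, 2020.
- A. Ajay, A. Gupta, D. Ghosh, S. Levine, and P. Agrawal. Distributionally adaptive meta reinforcement learning. NeurIPS, 2022.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.
- X. Chen, J. Hu, C. Jin, L. Li, and L. Wang. Understanding domain randomization for sim-to-real transfer. ICLR, 2022.
- A. Cutkosky, A. Das, and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv, 2020.
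- Y. Duan et al. RL²: Fast reinforcement learning via slow reinforcement learning. arXiv, 2016.
- A. Fickinger, A. Bendahi, and S. Russell. Statistical guarantees for offline domain randomization. arXiv:2506.10133, 2025.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- I. Greenberg, S. Mannor, G. Chechik, and E. Meirom. Train hard, fight easy: Robust meta reinforcement learning. NeurIPS, 2023.
- J. Hodges and E. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 1952.
- J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, and C. Boutilier. Latent bandits revisited. NeurIPS, 2020.
- J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh, and C. Boutilier. Thompson sampling with a mixture prior. AISTATS, 2022.
- M. Hutter. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. COLT, 2002.
- T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
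- R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- T. Lattimore. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. COLT, 2016.
- C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. ALT, 2016.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS, 2021.
- Z. Zhang, Y. Chen, J. Lee, and S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
- L. Zintgraf et al. VariBAD: A very good method for Bayes-adaptive deep RL via meta-learning. ICLR, 2020.

## A Bandit and Episodic Proofs

Let $\mathcal F_t$ be generated by the rounds before $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We write $\mathbb E_U$ when the task is drawn from $U$.

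### A.1 Useful Lemmas

The first lemma is a one-sided version of the martingale John–Nirenberg inequality (Garsia, 1973).

**Lemma 1.** *Let $\zeta_t\in[-1,1]$ be $\mathcal F_{t+1}$-measurable. For $t\le n+1$, let $Z_t=\max_{t\le u\le n+1}\sum_{s=t}^{u-1}\zeta_s$. Suppose that $\beta\ge1$ and $\mathbb E_tZ_t\le2\beta$ for all $t$. Then for every stopping time $\sigma\le n+1$,*
$$\mathbb E\big[e^{Z_\sigma/(15\beta)}\mid\mathcal F_\sigma\big]\le e .$$

*Proof.* The hypothesis extends to stopping times by conditioning on their value. Starting at $\sigma$, cut the rounds into consecutive segments, ending each as soon as its sum reaches $8\beta$. By Markov's inequality, each segment is completed with conditional probability at most $1/4$.

All partial sums within a segment are below $8\beta+1\le9\beta$. So $Z_\sigma\ge9\beta k$ requires $k$ completed segments. Hence $N=\lfloor Z_\sigma/(9\beta)\rfloor$ satisfies $\mathbb P(N\ge k\mid\mathcal F_\sigma)\le4^{-k}$, and
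$$\mathbb E[2^N\mid\mathcal F_\sigma]\le1+\sum_{k\ge1}2^{k-1}4^{-k}=\frac32 .\tag{6}$$
Thus $\mathbb E[2^{Z_\sigma/(9\beta)}\mid\mathcal F_\sigma]\le3$. Jensen's inequality bounds the claimed expectation by $3^{9/(15\log2)}<e$. ∎

**Lemma 2.** *Let $\theta\sim U$, where $U(\Theta')=1$, and let $\beta\ge\max\{M_m(\Theta'),\sqrt m\}$. Let $I_t$ indicate that a deterministic policy calls a given planner $(U,m)$ in round $t$. Then*
$$\mathbb E_U\sum_tI_t\,(v_\theta-\mu_\theta(A_t))\le\Phi_m(U),$$
*and $\zeta_t=I_t(\bar v_t(U)-Y_t)$ satisfies the hypothesis of Lemma 1.*

*Proof.* Both $I_t$ and $A_t$ are $\mathcal F_t$-measurable. Let $\rho_t=\mathbb E_t[v_\theta-\mu_\theta(A_t)]\ge0$. Let $j_t$ be the number of calls left before round $t$, and put $W_t=\Phi_{j_t}(U_t)$.

If $I_t=1$, the Bellman equation gives $W_t=\rho_t+\mathbb E_tW_{t+1}$. If $I_t=0$, then $W_t\ge\mathbb E_tW_{t+1}$, because $\Phi_j$ is a minimum of linear functions and $\mathbb E_tU_{t+1}=U_t$. Therefore
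$$\mathbb E_t\sum_{s\ge t}I_s\rho_s\le W_t\le\Phi_m(U_t)\le M_m(\Theta')\le\beta .$$
The case $t=1$ gives the first claim.

For the second, write $\zeta_s=I_s\rho_s+I_s(\mathbb E_sY_s-Y_s)$. The last terms are martingale differences whose conditional variances sum to at most $m/4$. By Doob's $L^2$ inequality, the maximum of their partial sums from round $t$ has conditional mean at most $\sqrt m\le\beta$. Hence $\mathbb E_tZ_t\le2\beta$. ∎

**Lemma 3.** *Fix a policy and suppose that $Q\le2\kappa P'$. If a bounded function $W$ of the history satisfies $\mathbb E_{P'}e^{\lambda W}\le e^a$ for some $\lambda>0$, then $\mathbb E_QW\le(a+\log2\kappa)/\lambda$.*

*Proof.* By Jensen's inequality, $e^{\lambda\mathbb E_QW}\le\mathbb E_Qe^{\lambda W}\le2\kappa\,\mathbb E_{P'}e^{\lambda W}$. ∎

### A.2 Proof of Theorem 1

If $n<\kappa$, then $\kappa f_0(n/\kappa)\ge\sqrt{\kappa n}>n$ and there is nothing to prove. Otherwise let $\pi'$ be AuditMix, and put $F=f_0(n/\kappa)$.

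Since $f_0(m)/\sqrt m$ is nondecreasing and $m_k\le n/\kappa$, we have $\beta_k\ge f_0(m_k)\ge\max\{M_{m_k}(\Theta_0),\sqrt{m_k}\}$. From $n/(4\kappa)<m_0\le n/\kappa$, we also have
$$\beta_k\le2^{-k}F,\qquad n\delta_k\le30\cdot2^k\kappa F .$$

Let $I_t$ indicate a probe, and let $k_t$ be the level at the start of round $t$. The increments of $G$ are at most one, so those made at level $k$ sum to at most $45\beta_k+1\le46\beta_k$. On every history, therefore,
$$\sum_tI_t\big(\bar v_t(Q)-\delta_{k_t}-Y_t\big)\le92F .\tag{7}$$

**Step 1.** Let $\theta\sim P'$. By Lemma 2, the rounds of the main planner contribute at most $\Phi_n(P')$ to the regret. The probes contribute $\mathbb E_{P'}\sum_tI_t(\bar v_t(P')-Y_t)$. In a probe, $\bar v_t(P')<\bar v_t(Q)-\delta_{k_t}$. So (7) gives
$$\mathcal R(\pi';P')\le\Phi_n(P')+92F .\tag{8}$$

**Step 2.** Let $\theta\sim Q$ and fix a level $k$. Let $\sigma_i$ be the first round at whose start the $i$-th probing planner of this level exists, or $n+1$ if there is no such round. Let $Z^{(i)}\ge0$ be the largest partial sum of $\bar v_t(Q)-Y_t$ over the calls of that planner. It is $\mathcal F_{\sigma_{i+1}}$-measurable. By Lemmas 1 and 2,
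$$V_i=\exp\sum_{j=1}^i\Big(\frac{Z^{(j)}}{15\beta_k}-1\Big)$$
is a nonnegative supermartingale with respect to $(\mathcal F_{\sigma_{i+1}})_{i\ge0}$, with $V_0=1$.

While the $i$-th planner is in use, each earlier one has been called $m_k$ times. Since $\delta_km_k=15\beta_k$,
$$G\le\sum_{j\le i}Z^{(j)}-15\beta_k(i-1).$$
So $G>45\beta_k$ implies $V_i>e^2$ for some $i$. By Ville's inequality, this has probability at most $e^{-2}<1/4$ given $\mathcal F_{\sigma_1}$. It follows that $\mathbb P_Q(k_n\ge k)\le4^{-k}$ for all $k$. As in (6),
$$n\,\mathbb E_Q\delta_{k_n}\le45\kappa F .\tag{9}$$

**Step 3.** By the tower rule, $\mathcal R(\pi';Q)=\mathbb E_Q\sum_t(\bar v_t(Q)-Y_t)$. When $I_t=0$, we have $\bar v_t(Q)\le\bar v_t(P')+\delta_{k_t}$. Together with (7), this gives
$$\sum_t(\bar v_t(Q)-Y_t)\le92F+n\delta_{k_n}+W,\qquad W=\sum_t(1-I_t)(\bar v_t(P')-Y_t).$$
Lemmas 1 and 2, applied to the main planner with $\beta=f(n)$, yield $\mathbb E_{P'}e^{W/(15f(n))}\le e$. By Lemma 3 and (9),
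$$\mathcal R(\pi';Q)\le92F+45\kappa F+15f(n)\log(2e\kappa).$$
Substitute this and (8) into (2). The coefficient of $F$ is $92+45\kappa+92(2\kappa-1)=229\kappa$. ∎

### A.3 Proof of Corollary 1

Claim 1 follows from Theorem 1 and $15\log(2e\kappa)\le26\sqrt\kappa$.

For claim 2, let $E=\{\theta:\mathcal R(\pi;\theta)\ge x\}$ have positive probability. Then $P(\cdot\mid E)$ is a $1/P(E)$-shift, so $x\le x_0/\sqrt{P(E)}$.

For claim 3, integrate the tail bound. Since regret is at most $n$ and $x_0\ge\sqrt n$, we get $\mathbb E_P\mathcal R(\pi;\theta)^2\le x_0^2(1+\log n)$. Now apply the Cauchy–Schwarz inequality to $\mathbb E_P[\frac{dQ}{dP}\mathcal R(\pi;\theta)]$. ∎

### A.4 Proof of Theorem 2

Extend $\mathcal R$ linearly to finite measures, and let $\Phi_n$ again denote its minimum over policies. Fix a distribution $Q$ on $\Theta$. For $u\in(0,1]$, let $\pi_u$ be optimal for $P+uQ$. Then $Q$ is a $2/u$-shift of $(P+uQ)/(1+u)$. By Theorem 1,
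$$\Phi_n(P+2uQ)-\Phi_n(P+uQ)\le u\,\mathcal R(\pi_u;Q)\le458f(un/2)+15uf(n)\log(4e/u).$$

Sum this over $u=2^{-k}w$ for $k\ge1$. We have $f(2^{-k-1}wn)\le2^{-(k+1)/2}f(wn)$, and $\Phi_n(P+uQ)\to\Phi_n(P)$ as $u\to0$. Hence $\Phi_n(P+wQ)\le\Phi_n(P)+b$.

Policies form a finite-dimensional simplex, and the objective is affine in both $\pi$ and $Q$. The minimax theorem, with $Q$ ranging over finitely supported distributions, gives
$$\min_\pi\Big[\mathcal R(\pi;P)+w\sup_\theta\mathcal R(\pi;\theta)\Big]=\sup_Q\Phi_n(P+wQ)\le\Phi_n(P)+b .$$
The first term in the brackets is at least $\Phi_n(P)$ and the second is nonnegative. Both claims follow. ∎

## B Communicating MDP Proofs

### B.1 Useful Facts

An MDP with diameter at most $D$ has a gain $v_\theta\in[0,1]$ and a bias $h_\theta:\mathcal X\to[0,D]$ such that the gaps
$$\Delta_\theta(x,a)=v_\theta+h_\theta(x)-\mathbb E_\theta[Y_t+h_\theta(X_{t+1})\mid X_t=x,A_t=a]$$
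satisfy $\min_a\Delta_\theta(x,a)=0$ for every $x$ (Bartlett and Tewari, 2009; Jaksch et al., 2010). The solutions $(\theta,v,h)$ of these equations form a compact set, so we can choose them measurably in $\theta$.

For any policy run for a stopping time $\tau$ of finite mean, telescoping gives
$$\mathbb E_\theta\sum_{t=1}^\tau\Delta_\theta(X_t,A_t)=\mathbb E_\theta\Big[\sum_{t=1}^\tau(v_\theta-Y_t)+h_\theta(X_1)-h_\theta(X_{\tau+1})\Big].\tag{10}$$
We call the left side the *cost*. By (10), the optimal $m$-step value from $x$ lies in $[mv_\theta+h_\theta(x)-D,\ mv_\theta+h_\theta(x)]$. So over a fixed horizon, cost and regret differ by at most $D$.

### B.2 Proof of Theorem 3

The policy $\pi$ is $(\varepsilon+2D)$-optimal for the $n$-step cost. Thus (2) holds for costs, with $\varepsilon+2D$ in place of $\varepsilon$.

Let $\pi'$ have three phases. It runs a minimax policy for $m$ steps, and then the reset policy until it reaches $x_1$. Finally, it runs for $n$ steps the deterministic dynamic-programming policy that minimizes cost under the current posterior of $P'$. Gaps are nonnegative, so the cost of the first $n$ steps is at most that of all three phases.

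**Step 1.** In every task, the first phase costs at most $M_m+D$. By (10), the second costs at most $T+D$. The optimal cost from $x_1$ is concave in the prior. So under $P'$, the third phase costs at most the optimal $n$-step cost for $P'$.

Index the steps of the third phase by $t\in[n]$, and let $\mathcal F_t$ include the earlier phases. Then (2) and (10) give
$$\mathcal R(\pi;Q)\le2\kappa(M_m+T+4D+\varepsilon)+2D+\mathbb E_Q\sum_{t=1}^n(v_\theta-Y_t).\tag{11}$$
Let $\hat v$ be the average reward of the first phase, and let $\bar v_t=\mathbb E_{P'}[v_\theta\mid\mathcal F_t]$. We split
$$v_\theta-Y_t=(v_\theta-\hat v)+(\hat v-\bar v_t)+(\bar v_t-Y_t).$$
The minimax guarantee gives $\mathbb E_Q[v_\theta-\hat v]\le(M_m+D)/m$.

**Step 2.** Fix $\theta$, and cut the first phase into at most $2m/D$ blocks of at most $D$ steps. For each block, consider the sum of $Y_s-v_\theta$ over its steps, plus the change in $h_\theta$ across it. Given the past, this variable has nonpositive mean by (10), and lies in an interval of length $2D$. These variables sum to at least $m(\hat v-v_\theta)-D$. Hoeffding's lemma gives, for $\lambda>0$,
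$$\mathbb E_\theta\exp\big(\lambda(\hat v-v_\theta-D/m)\big)\le\exp(\lambda^2D/m).$$

Average this over $\theta\sim P'$. Since $\hat v$ is $\mathcal F_t$-measurable, the conditional Jensen inequality lets us replace $v_\theta$ by $\bar v_t$. Lemma 3 with the best $\lambda$ then gives
$$\mathbb E_Q[\hat v-\bar v_t]\le D/m+2\sqrt{D\log(2\kappa)/m}.$$

**Step 3.** Work under $P'$. Let $\bar h_t=\mathbb E_th_\theta(X_t)$ and $\rho_t=\mathbb E_t\Delta_\theta(X_t,A_t)\ge0$. Then
$$\bar v_t-Y_t=\rho_t+(\bar h_{t+1}-\bar h_t)+(\mathbb E_tY_t-Y_t)+(\mathbb E_t\bar h_{t+1}-\bar h_{t+1}).$$
For each of the four terms, we bound the conditional mean of its largest partial sum from any given step. For the first it is the optimal remaining cost, which is at most $M_n+D$. For the second it is at most $D$. For the third it is at most $\sqrt n$, by Doob's inequality.

For the fourth, let $u_t=D-\bar h_t\in[0,D]$. From $\rho_t\ge0$ we get $\mathbb E_tu_{t+1}\ge u_t-1$, and hence $u_t^2-(\mathbb E_tu_{t+1})^2\le2D$. Thus
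$$\operatorname{Var}(u_{t+1}\mid\mathcal F_t)\le\mathbb E_tu_{t+1}^2-u_t^2+2D .$$
From any step, these variances have expected sum at most $D^2+2Dn\le3Dn$. Doob's inequality gives the bound $2\sqrt{3Dn}$.

So Lemma 1 applies to $\zeta_t=\bar v_t-Y_t$ with $2\beta=M_n+7\sqrt{Dn}$. By Lemma 3, $\mathbb E_Q\sum_t(\bar v_t-Y_t)\le15\beta\log(2e\kappa)$. Substituting the three bounds into (11) proves (3).

It remains to prove (4). If $T\ge\sqrt{\Gamma n}$, it follows from (1). If $n<2\kappa D$, it follows from $\mathcal R\le n$. Otherwise take $m=\lfloor n/\kappa\rfloor\ge\max\{D,n/(2\kappa)\}$ in (3), and use $\kappa D\le\sqrt{\kappa Dn}$ and $\log2\kappa\le2\sqrt\kappa$. ∎

## C Lower Bound Proofs

### C.1 A Useful Lemma

Consider actions $0,\dots,J$ and tasks $0,\dots,J$, where action $j$ is optimal in task $j$. In task $0$, all other actions have gap $g>0$. In task $j\ge1$, action $0$ has gap $\gamma$ and all other suboptimal actions have gap at least $\gamma$. Let $N_j$ count the plays of action $j$, and let $\mathbb E^j$ denote expectation in task $j$.

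Let $Q$ be uniform on tasks $1,\dots,J$. Let $P$ give weight $1/\kappa$ to $Q$ and the rest to task $0$.

**Lemma 4.** *Suppose that $\mathbb E^jN_j\le\Lambda\,\mathbb E^0N_j$ for all $j\ge1$ and all policies. Then every policy satisfies*
$$\mathcal R(\pi;Q)\ge\gamma n-\frac{\gamma\Lambda}{gJ}\,\mathcal R(\pi;0).\tag{12}$$
*If $\gamma\Lambda<(\kappa-1)gJ$, then every Bayes-optimal policy for $P$ has $\mathcal R(\pi;Q)\ge\gamma n$.*

*Proof.* Inequality (12) follows from $\mathcal R(\pi;j)\ge\gamma(n-\mathbb E^jN_j)$ and $\mathcal R(\pi;0)=g\sum_{j\ge1}\mathbb E^0N_j$. It implies
$$\kappa\,\mathcal R(\pi;P)\ge\gamma n+\Big(\kappa-1-\frac{\gamma\Lambda}{gJ}\Big)\mathcal R(\pi;0).$$
Always playing action $0$ makes the left side equal to $\gamma n$. So a Bayes-optimal policy has $\mathcal R(\pi;0)=0$, and (12) gives the claim. ∎

### C.2 Proof of Theorem 4

A Bayes-optimal policy is a mixture of deterministic Bayes-optimal policies, so it suffices to treat the latter. For (a), we give one instance for each term of $L$ and use the one whose term is larger.

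**Part (a), first term.** Rewards are deterministic. Action $0$ pays $\gamma$. Action $j\ge1$ pays $2\gamma$ in task $j$ and zero otherwise. Take $\gamma=g=\frac12\min\{1,f_0(J)/J\}$.

Consider the policy that tries actions $1,\dots,J$ in order, keeps the first that pays, and plays $0$ if none does. Its $m$-round regret is at most $2\gamma\min\{m,J\}\le f_0(m)$. So the class has rate $f_0$.

Tasks $0$ and $j$ produce the same history until action $j$ is played. Hence $\mathbb E^jN_j\le n\,\mathbb P^0(N_j\ge1)$, and Lemma 4 applies with $\Lambda=n$. With $J=\lceil2n/\kappa\rceil$, we get $\mathcal R(\pi;Q)\ge\gamma n$. If $n\ge\kappa$, then $J\le3n/\kappa$ and $\gamma n\ge\frac16\min\{n,\kappa f_0(n/\kappa)\}$. If $n<\kappa$, then $J\le2$ and $\gamma n\ge n/3$.

The claim about Theorem 2 in Section 6 is (12) for this instance. Take $f_0(m)=\sqrt{\Gamma m}$, any integer $J\in[\Gamma,n]$, and the prior concentrated on task $0$.

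**Part (a), second term.** Set
$$\gamma=\tfrac12\min\{1,f(n)/n\},\qquad B=\gamma n/4,\qquad\eta=(\tfrac12+\gamma)/B,\qquad J=\lceil2\kappa n^2\rceil .$$
Since $\gamma n\ge\sqrt n/2\ge8$, we have $\eta\le4/(\gamma n)\le1/2$.

The tasks are $1,\dots,J$ and $\dagger$. Action $j\in[J]$ pays $\frac12+\gamma$ in task $j$ and $\frac12$ otherwise. One more action, a *query*, pays zero. In task $j$ it reveals $j$ with probability $\eta$ and otherwise returns a blank. In task $\dagger$ it always returns a blank.

Always playing action $1$ has regret at most $\gamma m\le f(m)$ for $m\le n$. The set $\Theta_0=\{\dagger\}$ has zero minimax regret. Let $Q$ be concentrated on $\dagger$. Let $P$ give it weight $1/\kappa$ and be uniform otherwise.

In task $\dagger$, a deterministic Bayes-optimal policy plays a fixed sequence with some number $N$ of queries, and has regret $N/2$. We may assume that $N\le n/2$. Put $u=(1-\eta)^N$. For all but at most $n$ tasks $j$, action $j$ is absent from the sequence. In these tasks the policy follows the sequence until a query succeeds, so its regret is at least
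$$\Psi(N)=B(1-u)+u\gamma(n-N)\le n .$$

Compare it with the policy that starts with up to $N+1$ queries, and then plays the revealed action, or action $1$ if none was revealed. This has regret at most $\Psi(N+1)$ in every task $j$, and $(N+1)/2$ in task $\dagger$. Since $\gamma(n-N)\ge2B$,
$$\Psi(N)-\Psi(N+1)\ge u\eta\,(\gamma(n-N)-B)\ge u\eta B\ge u/2 .$$
Bayes optimality forces $(\kappa-1)(u/2-n^2/J)\le1/2$, and so $u\le3/\kappa$. As $u\ge e^{-2\eta N}$, we conclude that $N\ge\gamma n\log(\kappa/3)/8$. This is at least a constant times $\min\{n,f(n)\log\kappa\}$.

**Part (b).** Use Lemma 4 with Bernoulli rewards and $g,\gamma\le1/4$. Action $0$ has mean $\frac12$. Action $j\ge1$ has mean $\frac12+\gamma$ in task $j$ and $\frac12-g$ otherwise.

Let $p$ and $q$ be the laws of the history in tasks $j$ and $0$. Pointwise, $p\le2q+2(\sqrt p-\sqrt q)^2$. The chain rule and $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give
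$$\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(q\|p)\le22\max\{g,\gamma\}^2\,\mathbb E^0N_j .$$
Since $N_j\le n$, we can take
$$\Lambda=2+44n\max\{g,\gamma\}^2.\tag{13}$$
Let $J=K-1$ and $g=\gamma=\min\{1/4,\sqrt{\kappa J/(100n)}\}$. Then $\Lambda<(\kappa-1)J$, so the regret on $Q$ is at least $\gamma n$.

**Part (c).** Use the instance of (b) with $J=1$ and
$$\gamma=\min\Big\{\frac14,\ \frac{\kappa n^{\alpha-1}}{80},\ \Big(\frac\kappa{2112\,n\log n}\Big)^{\frac1{1+2\alpha}}\Big\},\qquad N=\Big\lceil\frac{2\log n}{\gamma^2}\Big\rceil,\qquad g=\frac{\min\{n,N\}^{\alpha-1}}4 .$$

Consider the policy that plays action $1$ for $N$ rounds, and then keeps it if and only if its average reward is at least $(1+\gamma)/2$. By Hoeffding's inequality, this decision is wrong with probability at most $1/n$. Hence $M_m\le g\min\{m,N\}+1/4\le m^\alpha$ for $m\in[n]$.

Since $g\le\max\{\gamma,1/(4\sqrt n)\}$, (13) gives $\Lambda\le5+44n\gamma^2$. We also have $g\ge n^{\alpha-1}/4$ and $g\ge\gamma^{2-2\alpha}/(12\log n)$. By the choice of $\gamma$, both $5\gamma$ and $44n\gamma^3$ are at most $\kappa g/4$. So $\gamma\Lambda<(\kappa-1)g$, and Lemma 4 gives regret at least $\gamma n$.

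**Part (d).** Set $\eta=\frac14\sqrt{\Gamma/n}$, $\lambda=\min\{\eta,T/(4n)\}$, and $\gamma=\min\{1/4,\kappa\lambda/8\}$. The tasks are $1,\dots,T$ and $\dagger$. The states are *home*, which is initial, and *away*. The actions are *stay*, which keeps the state, and keys $1,\dots,T$.

- At home, every action pays $\frac12+\eta$, and every key leads away.
- Away, staying pays $\frac12+\eta+\gamma$ in task $\dagger$ and $\frac12$ in the other tasks.
- Away, keys pay zero. Key $j$ leads home in tasks $j$ and $\dagger$, and otherwise keeps the state.

The diameter is one, and trying the keys in order resets within $T$ steps. From either state, going away and staying there is optimal in $\dagger$, and has regret at most $\eta m\le\sqrt{\Gamma m}$ in the other tasks. Let $Q$ be concentrated on $\dagger$. Let $P$ give it weight $1/\kappa$ and be uniform otherwise.

Nothing is learned at home, so a deterministic policy first leaves at the same step in all tasks. Suppose that $s\ge1$ steps remain after that step. Relative to staying home throughout, the policy gains at most $\gamma s$ in task $\dagger$, and never gains in the others.

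In tasks $1,\dots,T$, it tries keys in a common order until it returns. For at least half of these tasks, the right key is not among the first $\lfloor T/2\rfloor$ distinct keys. In such a task, the policy either never returns and loses at least $\eta s$, or tries more than $T/2$ keys and loses at least $T/4$. Either way, it loses at least $\lambda s$.

Since $(\kappa-1)\lambda s/2>\gamma s$, no Bayes-optimal policy leaves before the last step. Its regret in task $\dagger$ is therefore $\gamma(n-1)$, which is at least a constant times $\min\{n,\kappa T,\kappa\sqrt{\Gamma n}\}$. ∎
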